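\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{thmtools}
\usepackage{hyperref}
\usepackage[capitalise, nameinlink]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\crefname{question}{Question}{Questions}
\crefname{claim}{Claim}{Claims}

\begin{document}
\title{The asymptotic equilibrium of the unrestricted Grover race}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the Grover race of Lee, Ray and Santha in the limit of large databases, with no restriction on the quantum algorithms that the players use. In this race each of $n$ players searches her own database of $N$ items, and the first to announce her marked item wins. For every fixed $n \ge 2$ and every fixed choice of clock speeds, we show that the equilibrium is unique as $N \to \infty$: the gain from deviating tends to zero if and only if each player's rescaled finishing time converges to one particular distribution. For players of equal speed we find the equilibrium explicitly. Each runs Grover's algorithm until her success probability is $1/(2n)$ and then holds it there by weak measurements. For all $n \ge 2$ and $N \ge 9$, no quantum algorithm gains more than $15/\sqrt{N}$ against this strategy. The analysis rests on a characterization, by a single differential inequality, of all limiting distributions of the running time of quantum search.

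We apply these results to an idealized model of Bitcoin mining in which all miners are quantum and blocks propagate instantly. In the further limit of many small miners, rewards are proportional to the squares of the clock speeds, and the time between blocks is a fixed delay plus an exponential waiting time of the same mean.
\end{abstract}

\section{Introduction}
In a \emph{quantum race}, several quantum computers work on a task and only the first to finish is paid. Lee, Ray and Santha \cite{LRS19} introduced these games, with search as the main example and Bitcoin mining as the motivation. A player in their model chooses a number of iterations of Grover's algorithm \cite{Gro96}, measures, and leaves the game if she fails. For identical players searching $N$ items, they found a mixed strategy that is an $O(1/\sqrt{N})$-approximate equilibrium of this one-shot game. They asked about the other equilibria of the multiplayer game, and about the effect of letting a player start again. Manson and Sanders \cite{MS26} have since computed equilibria numerically in a model with two quantum miners and a few restarts.

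Starting again, however, is only one of the things a quantum computer can do. Suppose that Alice is partway through Grover's algorithm and fears that Bob is about to finish. She can make a \emph{weak} measurement, which has a small chance of producing the marked item and otherwise leaves most of her progress intact. She could also use an algorithm that looks nothing like Grover's. Grover's algorithm is optimal for any one deadline \cite{Zal99,DH09}, but in a race the whole distribution of the finishing time matters. The problem that motivates \cite{LRS19} is therefore the following.
\begin{question}
\label{q1}
How should one run a search race when every player may use any quantum algorithm?
\end{question}
Exhibiting one equilibrium does not predict how a race will be run, as there may be others. The one-shot game with no payout on ties can have several kinds of equilibria, even with two identical players \cite{LRS19}. Moreover, real competitors will not have identical machines.
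\begin{question}
\label{q2}
Do the speeds of the computers determine the equilibrium finishing times and payoffs?
\end{question}
We answer both questions for large $N$. The next subsections state the results and what they mean for mining.

\subsection{The model and results}
Each of $n \ge 2$ players has her own database of $N$ items, one of which is marked at random. A strategy is an arbitrary quantum query algorithm, which may toss coins, measure, and run for an unbounded time. The first player to announce her marked item receives $1$, and tied players share this prize. As in \cite{LRS19}, the players act independently and computation is free. Player $i$ has a \emph{speed} $\omega_i > 0$. We scale time so that Grover's algorithm turns her state by $\omega_i$ radians per unit of time. This amounts to about $\omega_i\sqrt{N}/2$ queries.

\paragraph{Finishing times}
An algorithm affects the race only through its \emph{survival function} $S(t)$, the probability that it has not announced the marked item by time $t$. We first determine which survival functions are possible.
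\begin{theorem}[Informal, see \cref{thm:feasible}]
\label{thm:intro1}
A survival function $S$ is a limit, as $N \to \infty$, of survival functions of quantum search algorithms of speed $\omega$ if and only if there is a Lipschitz function $a$ with
\[
a(0) = 1 \qquad \text{and} \qquad a(t)^2 + \frac{a'(t)^2}{\omega^2} \le S(t) \enspace .
\]
\end{theorem}
For necessity we compare the algorithm with its run on an empty database, as in the standard lower bounds \cite{BBBV97,Zal99,DH09}. The additional observation is that the probability $S(t)$ of still running must pay both for the overlap $a$ with the empty run and for the rate at which this overlap falls. For sufficiency we use the damped Grover iteration of Mizel \cite{Miz09} (see also \cite{AH22}), with a schedule of damping strengths fitted to $S$.

\paragraph{Arbitrary speeds}
Our main theorem answers \cref{q2}. It assumes no symmetry of the players or of their strategies.
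\begin{theorem}[Informal, see \cref{thm:main}]
Fix $n \ge 2$ and speeds $\omega_1, \ldots, \omega_n$. There are survival functions $S_1^*, \ldots, S_n^*$ with the following property. As $N \to \infty$, a sequence of strategy profiles consists of $o(1)$-approximate Nash equilibria if and only if the survival function of each player $i$ converges to $S_i^*$. Such sequences exist, and can be built from damped Grover algorithms with no random choice of schedule.
\end{theorem}
The proof goes through an auxiliary game, the \emph{limit race}, whose strategies are the functions of \cref{thm:intro1}. In any race a player can average two survival functions by tossing a coin. \cref{thm:intro1} shows that in quantum search she can also average their \emph{square roots}, which is better for her. Given two equilibria $S$ and $T$, we add up the first-order conditions for these deviations, in the spirit of Rosen \cite{Ros65}. We then compare with a third race, in which the survival functions are $\sqrt{S_iT_i}$. The fact that somebody comes first in the third race forces a sum of squares to vanish (\cref{lem:key}).

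\paragraph{Identical players}
With equal speeds, the answer to \cref{q1} is explicit and comes with a bound for finite $N$.
\begin{theorem}[Informal, see \cref{thm:identical}]
Let $n \ge 2$ players have speed $1$, and let $\theta = \arcsin(1/\sqrt{2n})$. The equilibrium finishing time of each player is $\theta$ plus an exponential variable of rate $2/\sqrt{2n-1}$. It is achieved by running Grover's algorithm until the angle of the state is about $\theta$, and then keeping this angle fixed by weak measurements. For every $N \ge 9$ this is a $15/\sqrt{N}$-approximate Nash equilibrium against all quantum algorithms.
\end{theorem}
For a fixed number of identical players, measuring and restarting is not even approximately an equilibrium, however the restart times are randomized (\cref{cor:restart}). In particular, the strategy of \cite{LRS19} ceases to be an equilibrium once all algorithms are allowed.

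The idea of holding the Grover angle fixed is due to Fang and Heunen \cite{FH26}, who consider a single searcher. They hold the angle at $\pi/4$ and find the marked item with $(\pi/8+1/4+o(1))\sqrt{N}$ iterations on average, which improves on the best restart schedule \cite{BBHT98}. They show that this constant is optimal within a family of one-checkpoint protocols. As a by-product of \cref{thm:intro1}, it is optimal among all algorithms (\cref{cor:mean}).

\subsection{Application to Bitcoin}
A Bitcoin miner looks for a block header with a small hash value. Different miners work on different headers, so each has her own search problem. Our race describes one round of mining under the following idealizations: each miner has one sequential quantum processor, all miners start together, and the first valid block reaches everybody at once. The case of most interest is that of many miners, none of them dominant.
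\begin{theorem}[Informal, see \cref{thm:small}]
Let first $N \to \infty$ and then $\max_i \omega_i^2/\sum_j \omega_j^2 \to 0$. In equilibrium, the distribution of the winner approaches $(\omega_i^2/\sum_j\omega_j^2)_i$ in total variation. The length of the race, in units of $(2\sum_j \omega_j^2)^{-1/2}$, converges in distribution to $1$ plus an exponential variable of mean $1$.
\end{theorem}
If this limiting law is scaled to a mean of ten minutes, then no block appears in the first five minutes, and afterwards the block arrives at a constant rate. Park and Spooner \cite{PS23} have shown that superlinear rewards are inherent in quantum mining. Nerem and Gaur \cite{NG21} have optimized the restart time of one small quantum miner in a classical network. The theorem above gives the rewards when all miners are quantum and all play optimally.

The assumption that the first block wins is important. Sattath \cite{Sat18} observed that, with propagation delays, a miner who hears of a rival block should measure at once and contest it. In our equilibrium for identical players, every loser holds a state that yields a block with probability about $1/(2n)$. If they all measured, a rival block would appear with probability close to $1-\e^{-1/2} \approx 0.39$ for large $n$. Both this behavior and Sattath's timestamp countermeasure change the game, and our results do not cover them.

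\section{Preliminaries}
Throughout, $N \ge 9$ and $\eta = \arcsin(1/\sqrt{N})$. Thus $\eta < \pi/9$ and $1/\sqrt{N} \le \eta \le 1.02/\sqrt{N}$. We write $[n] = \{1, \ldots, n\}$ and $x_+ = \max\{x,0\}$, and use $\iu$ for the imaginary unit. In a sequence indexed by $N$, the index may run over any infinite set of integers.

A \emph{survival function} is a nonincreasing right-continuous function $S : [0,\infty) \to [0,1]$. We identify it with the law of the random variable $\tau \in [0,\infty]$ for which $\Pr[\tau > t] = S(t)$. We set $S(t) = 1$ for $t<0$, and $S(t-) = \Pr[\tau \ge t]$ for $t \in [0,\infty]$. By $S^N \to S$ we mean convergence at the continuity points of $S$. This is convergence in distribution on the compact space $[0,\infty]$, so every sequence has a convergent subsequence.

A \emph{search algorithm} has access to a marked item $x$, chosen uniformly from $[N]$, through controlled phase queries. A query negates the basis states whose query register holds $x$ and whose control qubit is $1$. Between queries the algorithm may perform any quantum operation that is independent of $x$. After any number of queries it may stop and announce an item. At speed $\omega$ a query takes time $2\eta/\omega$, and other operations take no time. The \emph{finishing time} is the time at which $x$ is announced. It is $\infty$ if the algorithm never stops or announces a wrong item. The survival function of the algorithm is that of its finishing time.

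\begin{definition}[Unrestricted Grover race]
The race on $N$ items with speeds $\omega_1, \ldots, \omega_n$ is the game in which player $i$ chooses a search algorithm and runs it at speed $\omega_i$. The marked items and the runs are independent. If the least finishing time is finite, the players who attain it share a payoff of $1$ equally. All other payoffs are $0$.
\end{definition}
A random choice of algorithm is again an algorithm, so this definition includes mixed strategies. A profile is an \emph{$\epsilon$-approximate Nash equilibrium} if no player can raise her expected payoff by more than $\epsilon$ by changing her algorithm. A sequence of profiles indexed by $N$ is \emph{asymptotically Nash} if its members are $\epsilon_N$-approximate Nash equilibria for some $\epsilon_N \to 0$.

Our algorithms use the following form of Mizel's damped iteration \cite{Miz09}.
\begin{definition}[Damped Grover algorithm]
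Let $c_1, c_2, \ldots \in [0,1]$. Start with the uniform superposition in the query register. In step $k$, prepare the control qubit in the state $\ket{\gamma} = \sqrt{(1-c_k)/2}\,\ket{0} + \sqrt{(1+c_k)/2}\,\ket{1}$, make a query, and measure the control qubit in the basis $\ket{\gamma}, \ket{\gamma^\perp}$. On outcome $\gamma^\perp$, measure the query register and announce the result. On outcome $\gamma$, reflect the query register about the uniform superposition.
\end{definition}
Unmarked items never give the outcome $\gamma^\perp$, so an announcement is always correct. On outcome $\gamma$, the amplitude of $x$ is multiplied by $-c_k$ and the other amplitudes are unchanged. The unnormalized state of the branch still running after $k$ steps is therefore $\alpha_k \ket{u} + \beta_k\ket{x}$, where $\ket{u}$ is the uniform superposition of the unmarked items and $z_k = \alpha_k + \iu\beta_k$ satisfies
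\begin{equation}
\label{eq:damped}
z_0 = \e^{\iu\eta}, \qquad z_k = \e^{2\iu\eta}(\alpha_{k-1} + \iu c_k \beta_{k-1}) \enspace .
\end{equation}
The probability of not finishing within $k$ queries is $|z_k|^2$.

Everything below holds equally for a larger database in which a uniformly random subset of density $1/N$ is marked. We use only \cref{eq:damped} and the fact that each item is marked with probability $1/N$.

\section{Finishing times of quantum search}
\subsection{Basic properties}
\begin{definition}[Feasible survival function]
A survival function $S$ is \emph{$\omega$-feasible} if there is a Lipschitz function $a : [0,\infty) \to \R$ with $a(0)=1$ and $a^2 + (a'/\omega)^2 \le S$ almost everywhere. We call $a$ a \emph{witness} for $S$.
\end{definition}

\begin{claim}
\label{cla:basic}
Let $S$ be $\omega$-feasible with witness $a$.
\begin{enumerate}
\item The function $a$ is $\omega$-Lipschitz, $|a(t)| \le \sqrt{S(t)}$ for all $t \ge 0$, and $a(t) \ge \cos \omega t$ for $0 \le \omega t \le \pi$.
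\item If $V$ is $\omega$-feasible and $0 \le \epsilon \le 1$, then $((1-\epsilon)\sqrt{S} + \epsilon\sqrt{V})^2$ is $\omega$-feasible.
\item For $0 \le s \le s' \le s + \frac{\pi}{2\omega}$, the following function is $\omega$-feasible:
\[
S^{s,s'}(t) =
\begin{cases}
S(t) & \text{if } t < s, \\
a(s)^2 & \text{if } s \le t < s', \\
a(s)^2\cos^2(\omega(s'-s)) & \text{if } t \ge s' \enspace .
\end{cases}
\]
\end{enumerate}
\end{claim}
\begin{proof}
The first two parts of item~1 follow from the defining inequality, the continuity of $a$ and the monotonicity of $S$. For the third, we have $|a'| \le \omega\sqrt{1-a^2}$, so $\arccos(ra)$ is $\omega$-Lipschitz for $0<r<1$. Letting $r \to 1$ gives $\arccos a(t) \le \omega t$.

For item~2, take the same convex combination of the witnesses and use the triangle inequality in $\R^2$. For item~3, $S^{s,s'}$ is nonincreasing by item~1. A witness is the continuous function that equals $a$ on $[0,s]$, equals $a(s)\cos(\omega(t-s))$ on $[s,s']$, and is constant afterwards.
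\end{proof}

\subsection{Lower bound}
We show that every algorithm has an approximate witness.
\begin{lemma}
\label{lem:lower}
Let $S$ be the survival function of a search algorithm of speed $\omega$ on $N$ items, and let $t_k = 2k\eta/\omega$. There is an $\omega$-Lipschitz function $a : [0,\infty) \to [-1,1]$ with $a(0)=1$ such that
\begin{equation}
\label{eq:approx_witness}
\sqrt{a^2 + (a'/\omega)^2} \le \sqrt{S} + 3\eta \quad \text{almost everywhere,}
\end{equation}
and $a(t_k) \ge \cos\omega t_k$ whenever $\omega t_k \le \pi$.
\end{lemma}
\begin{proof}
Purify all measurements and coin tosses. The announcement is written in an initially blank answer register. Once this register is filled it never changes, and all later queries have control qubit $0$. Let $A_x$ project onto the states with answer $x$. Let $\Pi_x$ project onto the states with blank answer, control qubit $1$ and query register $x$. We may then take the query to be $O_x = I - 2\Pi_x$. The projectors $R_x = A_x + \Pi_x$ are diagonal, and each basis state lies in the range of $R_x$ with probability at most $1/N$. Hence
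\begin{equation}
\label{eq:small}
\E_x \|R_x \phi\|^2 \le 1/N \le \eta^2 \quad \text{for every fixed unit vector } \phi \enspace .
\end{equation}

Let $\psi_x^k$ be the state just before query $k+1$. Let $\phi^k$ be the corresponding state when all queries are replaced by the identity. Put
\[
a_k = \E_x \re\langle \phi^k, \psi_x^k\rangle, \qquad b_k = \left(\E_x\|\Pi_x\psi_x^k\|^2\right)^{1/2} \enspace .
\]
The operations between queries preserve inner products, so $a_{k+1} = a_k - 2\E_x\re\langle \Pi_x\phi^k, \Pi_x\psi_x^k\rangle$. By Cauchy--Schwarz and \cref{eq:small},
\[
|a_{k+1} - a_k| \le 2\eta b_k \enspace .
\]
Next, $S(t_k) = 1 - \E_x\|A_x\psi_x^k\|^2$, and so $\E_x\|(I-R_x)\psi_x^k\|^2 = S(t_k) - b_k^2$. Splitting the inner product along $I - R_x$ and $R_x$ gives
\[
|a_k| \le \sqrt{S(t_k) - b_k^2} + \eta \enspace .
\]
Let $a$ interpolate linearly between the values $a(t_k) = a_k$. On $(t_k,t_{k+1})$ we have $S = S(t_k)$, $|a'|/\omega \le b_k \le 1$ and $|a| \le \sqrt{S(t_k)-b_k^2} + 3\eta$. This proves \cref{eq:approx_witness}.

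The last assertion is the angle bound of \cite{DH09}, whose proof we recall. Measure angles between families of vectors indexed by $x$ with the inner product $\E_x\re\langle\cdot,\cdot\rangle$. The angle between $(\phi^k)_x$ and $(O_x\phi^k)_x$ is at most $\arccos(1-2/N) = 2\eta$, and the angle between $(O_x\phi^k)_x$ and $(\psi_x^k)_x$ is $\arccos a_{k+1}$. Thus $\arccos a_{k+1} \le \arccos a_k + 2\eta$.
\end{proof}

\subsection{Upper bound}
A damped Grover algorithm can keep up with any feasible function. At a small cost it can even stay slightly ahead, which will later let a player win ties.
\begin{lemma}
\label{lem:upper}
Let $S$ be $\omega$-feasible and let $\delta > 0$. For all large $N$ there is a damped Grover algorithm whose survival function $S^N$ at speed $\omega$ satisfies
\[
S^N(t) \le S(t+\delta) + 8\omega\delta \quad \text{for all } t \in \R \enspace .
\]
\end{lemma}
\begin{proof}
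By rescaling time we may assume that $\omega = 1$. Let $a$ be a witness for $S$. For $k \ge 0$ put $s_k = 2k\eta + 2\delta$ and $x_k = a(s_k) + 2\delta$. For $k \ge 1$ define $y_k$ and $r_k$ by
\[
x_k = x_{k-1}\cos 2\eta - y_k \sin 2\eta, \qquad r_k = \min\left\{1, \sqrt{S(s_{k-1})} + 4\delta\right\} ,
\]
and let $r_0 = 1$. By \cref{cla:basic},
\begin{equation}
\label{eq:fact1}
x_k \ge a(2k\eta) \ge \cos((2k+1)\eta) \quad \text{if } (2k+1)\eta \le \pi/2 \enspace .
\end{equation}
The average of the vector $(a,-a')$ over $[s_{k-1},s_k]$ has length at most $\sqrt{S(s_{k-1})}$. Its first coordinate is within $2\delta + \eta$ of $x_{k-1}$. Its second coordinate is $v = (x_{k-1}-x_k)/(2\eta) \in [-1,1]$, and $y_k = 2\eta v/\sin 2\eta - x_{k-1}\tan\eta$ differs from $v$ by $O(\eta)$, uniformly in $k$. For large $N$ we therefore have
\begin{equation}
\label{eq:fact2}
x_{k-1}^2 + y_k^2 \le r_k^2 \quad \text{if } r_k < 1 \enspace .
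\end{equation}

We choose $c_1, c_2, \ldots$ in turn so that $|z_k| \le r_k$ for all $k$. Until the last two steps we maintain the following invariant: $z_k$ lies in the closed first quadrant, $|z_k| = r_k$, and $\alpha_k \le x_k$. It holds for $k=0$ by \cref{eq:fact1}. Suppose that it holds for $k-1$. Then $\alpha_{k-1} \le r_k \le |z_{k-1}|$, where the first inequality is trivial if $r_k=1$ and follows from \cref{eq:fact2} otherwise. So there are $c \in [0,1]$ and $\varphi \in [0,\pi/2]$ with
\[
\alpha_{k-1} + \iu c\beta_{k-1} = r_k\e^{\iu\varphi} \enspace .
\]
If $r_k = 1$ we take $c=1$.

Suppose first that $\varphi + 2\eta \le \pi/2$. We set $c_k = c$, so that $z_k = r_k\e^{\iu(\varphi+2\eta)}$, and it remains to check that $\alpha_k \le x_k$. If $r_k=1$ then $c_1 = \cdots = c_k = 1$ and $\varphi + 2\eta = (2k+1)\eta$, so \cref{eq:fact1} applies. If $r_k<1$ then $\alpha_{k-1} \le x_{k-1} \le r_k$, so $x_{k-1} = r_k\cos\varphi'$ for some $\varphi' \in [0,\varphi]$. By \cref{eq:fact2} we have $y_k \le r_k\sin\varphi'$, and hence
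\[
x_k \ge r_k\cos(\varphi'+2\eta) \ge r_k\cos(\varphi+2\eta) = \alpha_k \enspace .
\]
Suppose instead that $\varphi + 2\eta > \pi/2$. We choose $c_k \in [0,c]$ with $c_k\beta_{k-1} = \alpha_{k-1}\cot 2\eta$. Then $|z_k| \le r_k$ and $\alpha_k = 0$. Taking $c_{k+1} = 0$ gives $z_{k+1} = 0$, and the algorithm has finished with certainty.

Now assume also that $4\eta \le \delta$. If $2k\eta \le t < 2(k+1)\eta$ with $k \ge 1$, then $s_{k-1} \ge t + \delta$, and so
\[
\sqrt{S^N(t)} = |z_k| \le \sqrt{S(t+\delta)} + 4\delta \enspace .
\]
The same bound on $\sqrt{S^N(t)}$ holds for $t < 2\eta$, as then $\sqrt{S(t+\delta)} \ge a(2\delta) \ge 1-2\delta$. Both square roots are at most $1$, so the lemma follows.
\end{proof}

\begin{theorem}
\label{thm:feasible}
A survival function $S$ is $\omega$-feasible if and only if there are search algorithms of speed $\omega$ whose survival functions $S^N$ converge to $S$ as $N \to \infty$.
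\end{theorem}
\begin{proof}
Suppose that $S^N \to S$, and let $a^N$ be given by \cref{lem:lower}. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz function $a$ with $a(0)=1$. Integrate \cref{eq:approx_witness} over $[s,t]$, use the triangle inequality, and pass to the limit. This gives
\[
\left\|\left(\int_s^t a,\ \frac{a(t)-a(s)}{\omega}\right)\right\| \le \int_s^t\sqrt{S} \enspace .
\]
Dividing by $t-s$ and letting $t \downarrow s$ shows that $a$ is a witness for $S$.

Conversely, let $S$ be feasible. Applying \cref{lem:upper} with $\delta$ tending slowly to $0$ gives algorithms with $S^N \le S + o(1)$, and it remains to delay their announcements. Couple the finishing time $\tau^N$ monotonically with a variable $\tau$ of law $S$. On finding the marked item, the player samples $\tau$ given $\tau^N$ and makes idle queries until time $\max\{\tau^N,\tau\}$ is reached. This maximum has survival function $\max\{S^N,S\}$, which tends to $S$. Rounding up to a whole query does not affect the limit.
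\end{proof}

The next corollary is not needed later, but it shows how a witness is used.
\begin{corollary}
\label{cor:mean}
A search algorithm that announces the marked item with probability $1$ makes at least $(\pi/8 + 1/4 - o(1))\sqrt{N}$ queries in expectation.
\end{corollary}
\begin{proof}
By compactness, \cref{thm:feasible} and Fatou's lemma, it suffices to show that $\int_0^\infty S \ge \pi/4+1/2$ for every $1$-feasible $S$. We may assume that the integral is finite, so that the witness $a$ tends to $0$. With $y = a(\pi/4)$ we then have $\int_{\pi/4}^\infty S \ge -\int_{\pi/4}^\infty 2aa' = y^2$. On $(0,\pi/4]$ we have $2\sin^2 t \le 1$ and $a\cos t - a'\sin t \le \sqrt{S} \le 1$, so
\[
1 - S \le 2(1-\sqrt{S}) \le \frac{1 - a\cos t + a'\sin t}{\sin^2 t} = \left(\frac{a-\cos t}{\sin t}\right)' \enspace .
\]
The last bracket tends to $0$ with $t$, because $\cos t \le a(t) \le 1$. Hence $\int_0^\infty S \ge \pi/4 + 1 - \sqrt{2}\,y + y^2 \ge \pi/4 + 1/2$.
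\end{proof}

\section{The limit race}
In this section we study the game in which player $i$ chooses an $\omega_i$-feasible function, and show that it has at most one equilibrium. Existence is proved in the next section.

Let $S = (S_1,\ldots,S_n)$ be a profile of survival functions, and let $\tau_1,\ldots,\tau_n$ be independent with these laws. The variable $m_i = \min_{j \ne i}\tau_j$ has survival function $S_{-i} = \prod_{j\ne i}S_j$. Let $\mu_i^S$ be its law restricted to $[0,\infty)$. If player $i$ uses a survival function $V$, her \emph{loss} is the probability that an opponent finishes strictly before her:
\begin{equation}
\label{eq:loss}
L_i^S(V) = \int V \, d\mu_i^S = 1 - \E_{t \sim V}\, S_{-i}(t-) \enspace .
\end{equation}
We call $S$ \emph{tie-free} if $\min_i \tau_i$ is almost surely attained by only one player. As $n \ge 2$, the minimum is then almost surely finite. By counting the players who attain the minimum, we see that every profile satisfies
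\begin{equation}
\label{eq:someone}
\sum_{i=1}^n \left(1 - L_i^S(S_i)\right) \ge 1, \quad \text{with equality if and only if $S$ is tie-free.}
\end{equation}

\begin{definition}[Limit equilibrium]
A \emph{best response} of player $i$ to $S$ is a minimizer of $L_i^S$ among the $\omega_i$-feasible functions. A \emph{limit equilibrium} is a tie-free profile $S$ in which every $S_i$ is a best response to $S$.
\end{definition}
Requiring the absence of ties loses nothing. \cref{lem:transfer} will show that it holds for every limit of approximate equilibria of the finite races.

\subsection{Best responses}
\begin{lemma}
\label{lem:first_order}
An $\omega_i$-feasible function $S_i$ is a best response to $S$ if and only if
\[
L_i^S\left(\sqrt{S_iV}\right) \ge L_i^S(S_i) \quad \text{for every $\omega_i$-feasible $V$.}
\]
\end{lemma}
\begin{proof}
By \cref{cla:basic}, the function $((1-\epsilon)\sqrt{S_i} + \epsilon\sqrt{V})^2$ is feasible. The derivative of its loss at $\epsilon=0$ is $2L_i^S(\sqrt{S_iV}) - 2L_i^S(S_i)$, which gives necessity. Sufficiency follows from $V \ge 2\sqrt{S_iV} - S_i$.
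\end{proof}

A player could finish with certainty by time $\pi/(2\omega_i)$. In equilibrium, however, nobody is ever sure to have finished, and nobody is ever safe from her opponents.
\begin{lemma}
\label{lem:no_end}
In a limit equilibrium $S$, we have $S_i(t) > 0$ and $\mu_i^S((t,\infty)) > 0$ for all $i \in [n]$ and $t \ge 0$.
\end{lemma}
\begin{proof}
Suppose that some survival function vanishes. Let $t_0$ be the first time at which this happens, say $S_i(t_0) = 0$. By \cref{cla:basic} we have $t_0>0$, and a witness $a$ for $S_i$ has $a(t_0) = 0$. Write $\mu = \mu_i^S$ and $G(s) = \mu([s,t_0))$.

We first show that $G(s) = 0$ for some $s < t_0$. Assume not. \cref{lem:first_order} with $V = S_i^{s,s}$ gives $\int_{[s,t_0)}S_i\,d\mu \le |a(s)|\int_{[s,t_0)}\sqrt{S_i}\,d\mu$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:hardy}
\int_{[s,t_0)}S_i\,d\mu \le a(s)^2G(s) \quad \text{for all } s<t_0 \enspace .
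\end{equation}
In particular $S_i(t_0-) \le a(s)^2$ for all $s<t_0$, so $S_i(t_0-)=0$. The times $s_k = \min\{t \ge 0 : S_i(t) \le 4^{-k}\}$ are thus smaller than $t_0$, and they tend to $t_0$. On $[s_k,s_{k+1})$ we have $4^{-k-1} < S_i \le 4^{-k}$. Put $d_k = 2^k|a(s_k)|$. Since $a(t_0)=0$ and $|a'| \le \omega_i\sqrt{S_i}$,
\[
d_k \le \omega_i\sum_{l \ge k}2^{k-l}(s_{l+1}-s_l), \qquad \text{and so} \qquad \sum_{k \ge 0}d_k \le 2\omega_it_0 \enspace .
\]
\cref{eq:hardy} at $s_k$ gives $G(s_k) - G(s_{k+1}) \le 4d_k^2G(s_k)$. As $\sum_k d_k^2$ is finite, the positive numbers $G(s_k)$ stay bounded away from $0$. This is impossible, because the intervals $[s_k,t_0)$ decrease to the empty set.

So $G(s)=0$ for some $s<t_0$. Fix $j \ne i$. Then $S_j$ equals a constant $v>0$ on $[s,t_0)$. If $\mu_j^S$ has an atom at $t_0$, then also $S_j(t_0) = v$, because $S$ is tie-free. Choose $s' \in (s,t_0)$ with $s' - s \le \pi/(2\omega_j)$. The measure $\mu_j^S$ is concentrated on $[0,t_0]$ and gives positive mass to $[s',t_0]$. The function $S_j^{s,s'}$ is at most $v$ from time $s$ on, and less than $v$ from time $s'$ on. It therefore has a smaller loss than $S_j$, a contradiction. Hence all $S_i$ are positive.

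Finally, suppose that $\mu_i^S((t,\infty)) = 0$. Then every $S_j$ with $j \ne i$ is a positive constant on $[t,\infty)$. As $S$ is tie-free, $\tau_i$ must be almost surely finite. Fix $j \ne i$ and let $t' = t + \pi/(2\omega_j)$. Then $\mu_j^S((t',\infty)) = S_{-j}(t') > 0$, so $S_j^{t,t'}$ has a smaller loss than $S_j$. This is again a contradiction.
\end{proof}

\begin{lemma}
\label{lem:strict}
In a limit equilibrium $S$, the only best response of player $i$ is $S_i$.
\end{lemma}
\begin{proof}
Let $V$ be a best response and write $\mu = \mu_i^S$. The feasible function $(\sqrt{S_i}+\sqrt{V})^2/4$ has loss $L_i^S(S_i) - \frac14\int(\sqrt{S_i}-\sqrt{V})^2d\mu$. Thus $V = S_i$ holds $\mu$-almost everywhere, and $U = \max\{S_i,V\}$ also has the minimal loss.

Suppose that $V \ne S_i$. By right-continuity there are $X \in \{S_i,V\}$, $\gamma>0$ and $t_1<t_2$ such that $\sqrt{X} \le \sqrt{U} - \gamma$ on $[t_1,t_2]$. We use this slack to do better after time $t_2$. Let $a$ be a witness for $X$, and let $0 < \epsilon < \min\{1, \gamma\omega_i(t_2-t_1)\}$. Let $\chi$ equal $1$ before $t_1$, equal $1-\epsilon$ after $t_2$, and be linear in between. As $|a| \le 1$,
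\[
\sqrt{(\chi a)^2 + ((\chi a)'/\omega_i)^2} \le \chi\sqrt{X} + |\chi'|/\omega_i \enspace .
\]
So $\chi a$ is a witness for the function that equals $U$ on $[0,t_2)$ and $(1-\epsilon)^2U$ on $[t_2,\infty)$. By \cref{lem:no_end} this function has a smaller loss than $U$, a contradiction.
\end{proof}

\subsection{Unique equilibrium}
The next inequality is the heart of the argument. It holds in any race, quantum or not.
\begin{lemma}
\label{lem:key}
Let $S$ and $T$ be tie-free profiles, and let $M_i = \sqrt{S_iT_i}$. Then
\begin{multline*}
\sum_{i=1}^n\E_{t\sim M_i}\left(\sqrt{S_{-i}(t-)} - \sqrt{T_{-i}(t-)}\right)^2 \\
\le \sum_{i=1}^n\left(L_i^S(S_i) - L_i^S(M_i)\right) + \sum_{i=1}^n\left(L_i^T(T_i) - L_i^T(M_i)\right) \enspace .
\end{multline*}
\end{lemma}
\begin{proof}
The functions $M_i$ form a profile $M$ of survival functions, and $M_{-i} = \sqrt{S_{-i}T_{-i}}$. Expanding the square and using \cref{eq:loss}, the left hand side equals
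\[
\sum_i\left(1-L_i^S(M_i)\right) + \sum_i\left(1-L_i^T(M_i)\right) - 2\sum_i\left(1-L_i^M(M_i)\right) \enspace .
\]
By \cref{eq:someone} for $M$, $S$ and $T$,
\[
2\sum_i\left(1-L_i^M(M_i)\right) \ge 2 = \sum_i\left(1-L_i^S(S_i)\right) + \sum_i\left(1-L_i^T(T_i)\right) \enspace . \qedhere
\]
\end{proof}
To use the lemma we need to know that $M_i$ has mass wherever $S_i$ or $T_i$ does. For $s<t$ we have
\begin{equation}
\label{eq:dominate}
M_i(s) - M_i(t) \ge \sqrt{S_i(t)}\left(\sqrt{T_i(s)} - \sqrt{T_i(t)}\right) \ge \tfrac12\sqrt{S_i(t)}\,\bigl(T_i(s)-T_i(t)\bigr) \enspace ,
\end{equation}
and likewise with $S$ and $T$ exchanged.

\begin{theorem}
\label{thm:unique}
For any $n \ge 2$ and any speeds there is at most one limit equilibrium.
\end{theorem}
\begin{proof}
Let $S$ and $T$ be limit equilibria. By \cref{lem:first_order}, the right hand side in \cref{lem:key} is at most $0$. Hence $S_{-i}(t-) = T_{-i}(t-)$ for $M_i$-almost every $t$. By \cref{lem:no_end} and \cref{eq:dominate}, the same holds for $T_i$-almost every finite $t$. The point $t=\infty$ contributes nothing to $\E_{t\sim T_i}T_{-i}(t-)$, as $T$ is tie-free. Therefore $\E_{t\sim T_i}S_{-i}(t-) \ge \E_{t\sim T_i}T_{-i}(t-)$, which means that $L_i^S(T_i) \le L_i^T(T_i)$. Symmetrically, $L_i^T(S_i) \le L_i^S(S_i)$. Combining these with the equilibrium conditions gives
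\[
L_i^S(S_i) \le L_i^S(T_i) \le L_i^T(T_i) \le L_i^T(S_i) \le L_i^S(S_i) \enspace .
\]
So $T_i$ is a best response to $S$, and $T_i = S_i$ by \cref{lem:strict}.
\end{proof}

\section{Unrestricted Grover races}
We now return to finite databases, with $n$ and the speeds fixed. To prove existence we also use the race with a \emph{deadline} $D$, in which nothing is paid if the least finishing time exceeds $D$. The ordinary race has $D=\infty$.

\begin{lemma}
\label{lem:transfer}
Let $\epsilon_N \to 0$, and let $D_N \in (0,\infty]$ tend to $\infty$. For each $N$ take an $\epsilon_N$-approximate Nash equilibrium of the race on $N$ items with deadline $D_N$. If the survival function of each player $i$ converges to $S_i$, then $S$ is a limit equilibrium.
\end{lemma}
\begin{proof}
Each $S_i$ is feasible by \cref{thm:feasible}. Pass to a subsequence along which the payoff of each player $i$ has a limit $u_i$. Then $\sum_i u_i \le 1$. We claim that
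\begin{equation}
\label{eq:secure}
u_i \ge 1 - L_i^S(V) \quad \text{for every $\omega_i$-feasible $V$.}
\end{equation}
The function $V^{s,s+\pi/(2\omega_i)}$ agrees with $V$ before time $s$, so its loss tends to $L_i^S(V)$ as $s \to \infty$. We may therefore assume that $V$ vanishes from some time $D$ on.

Fix $\delta>0$. Let player $i$ switch to the algorithm that \cref{lem:upper} gives for $V$, and let $\tau'$ be its finishing time. Let $m^N$ be the least finishing time of her opponents, and put $m = \min\{m^N,D\}$. For large $N$ her new payoff is at least $\Pr[\tau'<m]$. Let $g(t)$ be the average of $V$ over $[t,t+\delta/2]$, with $g(\infty)=0$. This function is continuous, vanishes on $[D,\infty]$, and satisfies $V(t+\delta/2) \le g(t) \le V(t)$. Thus
\[
\Pr[\tau' \ge m] \le \Pr[\tau' > m - \delta/2] \le \E\, V(m+\delta/2) + 8\omega_i\delta \le \E\, g(m^N) + 8\omega_i\delta \enspace .
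\]
As $N\to\infty$ we have $\E\,g(m^N) \to \int g\,d\mu_i^S \le L_i^S(V)$. The switch gains at most $\epsilon_N$, so $u_i \ge 1 - L_i^S(V) - 8\omega_i\delta$. Letting $\delta\to0$ proves \cref{eq:secure}.

Take $V = S_i$ in \cref{eq:secure} and sum over $i$. By \cref{eq:someone},
\[
1 \ge \sum_i u_i \ge \sum_i\left(1-L_i^S(S_i)\right) \ge 1 \enspace .
\]
Hence $S$ is tie-free and $u_i = 1-L_i^S(S_i)$ for every $i$. Now \cref{eq:secure} says that $S_i$ is a best response.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $n\ge2$ and speeds $\omega_1,\ldots,\omega_n>0$. There is exactly one limit equilibrium $S^*$, and it has the following properties.
\begin{enumerate}
\item A sequence of profiles in the unrestricted Grover races is asymptotically Nash if and only if the survival function of each player $i$ converges to $S_i^*$.
\item Along any such sequence, the payoff of player $i$ tends to $u_i^* = 1-L_i^{S^*}(S_i^*)$, and the probability that there is a sole winner tends to $1$.
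\item There is such a sequence, defined for all $N$, in which every player uses a damped Grover algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with existence. In the race on $N$ items with deadline $N$, identify all finishing times beyond the deadline. Each player then has finitely many possible finishing times, and the payoffs depend only on their distributions. Give each player a finite set of algorithms whose distributions approximate that of any algorithm to within $1/N$ in total variation. The resulting finite game has a mixed equilibrium by Nash's theorem \cite{Nas51}. This is a $1/N$-approximate equilibrium of the race with deadline $N$. Along a subsequence the survival functions converge, and by \cref{lem:transfer} the limit is a limit equilibrium $S^*$. It is unique by \cref{thm:unique}.

If a sequence is asymptotically Nash, then \cref{lem:transfer} with $D_N=\infty$ shows that $S^*$ is its only limit point. By compactness it converges to $S^*$.

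Conversely, suppose that the survival functions converge to $S^*$, and let $\tau_i$ and $m_i$ be distributed according to $S^*$. The condition $\tau_i<m_i$ is open. By the portmanteau theorem, the probability that player $i$ is the sole winner has lower limit at least $\Pr[\tau_i<m_i] = u_i^*$. These numbers sum to $1$, which proves item~2. Now let player $i$ switch to algorithms whose survival functions converge to some $V$. The condition of finishing no later than every opponent is closed, so her new payoffs satisfy
\begin{equation}
\label{eq:usc}
\limsup_{N\to\infty}\ (\text{payoff of player } i) \le 1 - L_i^{S^*}(V) \enspace .
\end{equation}
By \cref{thm:feasible} the function $V$ is feasible, so the right hand side is at most $u_i^*$. Every sequence of deviations has a convergent subsequence, and item~1 follows.

For item~3, apply \cref{lem:upper} to $S_i^*$ with $\delta$ tending slowly to $0$. Every limit point $V$ of the resulting survival functions is feasible and satisfies $V \le S_i^*$. It is therefore a best response, and $V=S_i^*$ by \cref{lem:strict}.
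\end{proof}

\section{Explicit equilibria}
\subsection{Holding the angle}
For a speed $\omega$ and a time $t_0>0$ with $\theta = \omega t_0 < \pi/2$, define the \emph{holding curve}
\[
T(t) = \e^{-h(t-t_0)_+}, \qquad h = 2\omega\tan\theta \enspace .
\]
It is $\omega$-feasible: a witness is $\cos\omega t$ up to time $t_0$ and $\cos\theta\,\sqrt{T(t)}$ afterwards. To compare it with other strategies we use the following inequality. If $a$ is bounded and Lipschitz, $s \ge 0$ and $\kappa>0$, then
\begin{equation}
\label{eq:certificate}
\int_s^\infty \e^{-\kappa(t-s)}\sqrt{a^2+(a'/\omega)^2}\,dt \ge \int_s^\infty \e^{-\kappa(t-s)}\frac{\kappa a-a'}{\sqrt{\kappa^2+\omega^2}}\,dt = \frac{a(s)}{\sqrt{\kappa^2+\omega^2}} \enspace .
\end{equation}

\begin{lemma}
\label{lem:hold}
Let $T$ be the holding curve above, and let $\mu$ have density $\lambda\e^{-\lambda(t-t_0)}$ on $[t_0,\infty)$, where $\lambda>0$. Put $\kappa = \lambda+h/2$ and $\varphi = \arctan(\omega/\kappa)$. Then every $\omega$-feasible $V$ satisfies
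\[
\int\sqrt{TV}\,d\mu \ge \cos(\varphi-\theta)\int T\,d\mu \enspace .
\]
\end{lemma}
\begin{proof}
Let $\rho = \sqrt{\kappa^2+\omega^2}$, so that $\kappa = \rho\cos\varphi$ and $\omega = \rho\sin\varphi$. A witness $a$ for $V$ has $a(t_0) \ge \cos\theta$. By \cref{eq:certificate}, the left hand side is at least $\lambda\cos\theta/\rho$. On the other hand,
\[
\int T\,d\mu = \frac{\lambda}{\kappa+\omega\tan\theta} = \frac{\lambda\cos\theta}{\rho\cos(\varphi-\theta)} \enspace . \qedhere
\]
\end{proof}

\subsection{Identical players}
In this subsection all speeds are $1$, and
\[
\theta = \arcsin\frac{1}{\sqrt{2n}}, \qquad h = 2\tan\theta = \frac{2}{\sqrt{2n-1}}, \qquad k_0 = \left\lceil\frac{\theta}{2\eta}\right\rceil \enspace .
\]
Note that $(2k_0+1)\eta < \theta+3\eta < \pi/2$.
\begin{definition}[Holding strategy]
The \emph{holding strategy} is the damped Grover algorithm with
\[
c_k = 1 \ \text{ for } k \le k_0, \qquad c_k = \frac{\tan((2k_0-1)\eta)}{\tan((2k_0+1)\eta)} \ \text{ for } k>k_0 \enspace .
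\]
\end{definition}

\begin{theorem}
\label{thm:identical}
For $n\ge2$ players of speed $1$, the limit equilibrium is $S_i^*(t) = \e^{-h(t-\theta)_+}$. For every $N\ge9$, the profile in which all players use the holding strategy is a $15/\sqrt{N}$-approximate Nash equilibrium of the unrestricted Grover race.
\end{theorem}
\begin{proof}
The stated profile consists of holding curves with $t_0=\theta$, and it is tie-free. Each player faces the measure of \cref{lem:hold} with $\lambda = (n-1)h$. Thus $\kappa = (2n-1)\tan\theta = \cot\theta$, and $\varphi=\theta$. By \cref{lem:hold,lem:first_order}, the profile is a limit equilibrium.

We turn to finite $N$. By \cref{eq:damped}, the holding strategy has
\[
z_{k_0+j} = q^j\e^{\iu(2k_0+1)\eta} \ \text{ for } j \ge 0, \qquad \text{where } q = \frac{\cos((2k_0+1)\eta)}{\cos((2k_0-1)\eta)} < 1 \enspace .
\]
The race ends almost surely, so by symmetry every payoff is $1/n$. By the convexity of the tangent on $[0,\pi/2)$,
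\[
-\ln q = \int_{(2k_0-1)\eta}^{(2k_0+1)\eta}\tan t\,dt \ge 2\eta\tan(2k_0\eta) \ge \eta h \enspace .
\]
Let $t_1 = 2(k_0+1)\eta$, which is less than $\theta+4\eta$. By time $t_1+u$, a player who is still running has made at least $k_0+u/(2\eta)$ queries. Her probability of running that long is thus at most $\e^{-hu}$. The least finishing time of $n-1$ such players is therefore stochastically at most $t_1$ plus an exponential variable of rate $\lambda$.

Let the remaining player use any algorithm. Let $S$ be its survival function, and let $a$ be given by \cref{lem:lower}. Write $\ell = \lambda/(\lambda+h) = 1-1/n$. The probability that an opponent finishes strictly before her is at least
\begin{align*}
\int_0^\infty S(t_1+u)\,\lambda\e^{-\lambda u}du
&\ge \int_0^\infty\left(2\sqrt{S(t_1+u)}\,\e^{-hu/2} - \e^{-hu}\right)\lambda\e^{-\lambda u}du \\
&\ge 2\lambda\sin\theta\; a(t_1) - 6\eta - \ell \enspace .
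\end{align*}
The second line uses \cref{eq:approx_witness,eq:certificate}, together with $\sqrt{\kappa^2+1} = 1/\sin\theta$ and $\lambda\le\kappa$. Now $a(t_1) \ge \cos t_1 \ge \cos\theta-4\eta$. Moreover $\lambda\sin\theta\cos\theta = \ell$, and so $\lambda\sin\theta = \ell/\cos\theta \le 1$. The probability above is thus at least $\ell-14\eta$. Her payoff is at most $1/n+14\eta \le 1/n+15/\sqrt{N}$.
\end{proof}

A \emph{restart strategy} draws a finite or infinite schedule of positive integers $k_1,k_2,\ldots$ from some distribution. In its $j$th run it applies $k_j$ Grover iterations to a fresh uniform superposition and measures, and it stops at the first success. The argument below applies whether or not a query is charged for checking each outcome.
\begin{corollary}
\label{cor:restart}
For every $n\ge2$ there is $\epsilon>0$ such that, for all large $N$, no player uses a restart strategy in any $\epsilon$-approximate Nash equilibrium of the race with $n$ identical players.
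\end{corollary}
\begin{proof}
Otherwise there is an asymptotically Nash sequence in which some player, say player $1$, uses restart strategies. By \cref{thm:main} her payoff tends to $1/n$. For each $N$, some fixed schedule does at least as well as her random one. Pass to a subsequence along which the survival functions $V^N$ of these schedules converge. By \cref{eq:usc} the limit is a best response, so it is $S_1^*$ by \cref{lem:strict}. As $S_1^*$ is continuous, the largest jump of $V^N$ on $[0,1]$ tends to $0$.

Consider the runs that end by time $1$, and put $d_j = 2k_j\eta$, so that $\sum_j d_j \le 1$. Run $j$ succeeds with probability $\sin^2(d_j+\eta)$, which lies between $\sin^2d_j$ and $4d_j^2$. It causes a jump of at least $V^N(1)\sin^2d_j$. Since $V^N(1) \to S_1^*(1) > 0$, we get $\max_jd_j\to0$. But then $1-V^N(1) \le 4\sum_jd_j^2 \to 0$, whereas $S_1^*(1)<1$ because $\theta<1$.
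\end{proof}

\subsection{Many small players}
When the speeds differ, holding curves need not form an exact equilibrium. \cref{lem:key} shows that they still describe the race if every player is small.
\begin{theorem}
\label{thm:small}
Consider a sequence of speed vectors, of varying lengths, along which $\max_i\omega_i^2/\sum_j\omega_j^2 \to 0$. Let $\tau_i^*$ and $u_i^*$ be the finishing times and payoffs in the corresponding limit equilibria. Then $(2\sum_j\omega_j^2)^{1/2}\min_i\tau_i^*$ converges in distribution to $1$ plus an exponential variable of mean $1$, and
\[
\sum_i\left|u_i^* - \frac{\omega_i^2}{\sum_j\omega_j^2}\right| \to 0 \enspace .
\]
\end{theorem}
\begin{proof}
Rescale time so that $\sum_j\omega_j^2 = 1/2$. Then $w = \max_i\omega_i$ tends to $0$. All error terms below are uniform in $i$. Let $S$ be the limit equilibrium and put $G = \prod_jS_j$. Let $T_i$ be the holding curve with speed $\omega_i$ and $t_0=1$. Its angle is $\theta_i=\omega_i$, and its rate is $h_i = 2\omega_i^2(1+O(w^2))$. Thus $H = \sum_ih_i = 1+O(w^2)$.

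In the tie-free profile $T$, player $i$ faces the measure of \cref{lem:hold} with $\lambda_i = H-h_i$. Hence $\kappa_i = 1+O(w^2)$ and $\varphi_i-\theta_i = O(\omega_iw^2)$. With $M_i = \sqrt{S_iT_i}$, that lemma gives
\[
L_i^T(T_i) - L_i^T(M_i) \le 1-\cos(\varphi_i-\theta_i) = O(\omega_i^2w^4) \enspace .
\]
By \cref{lem:first_order} we also have $L_i^S(S_i) \le L_i^S(M_i)$. So \cref{lem:key} yields
\begin{equation}
\label{eq:close}
\sum_i\E_{t\sim M_i}\left(\sqrt{S_{-i}(t-)} - \sqrt{T_{-i}(t-)}\right)^2 = O(w^4) \enspace .
\end{equation}

Fix $D>1$. By \cref{cla:basic}, all $S_i$ and $T_i$ are at least $\cos^2(wD) = 1-o(1)$ on $[0,D]$. On $[1,D]$ we therefore have $S_{-i} = G+o(1)$ and $T_{-i}(t) = \e^{-(t-1)}+o(1)$. Moreover, by \cref{eq:dominate}, the law $M_i$ is at least $h_i/4$ times Lebesgue measure on $[1,D]$ once $w$ is small. As $H\to1$, \cref{eq:close} gives
\[
\int_1^D\left(\sqrt{G(t)} - \e^{-(t-1)/2}\right)^2dt \to 0 \enspace .
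\]
The function $G$ is nonincreasing and at most $1$, and $D$ is arbitrary. It follows that $G(t) \to \e^{-(t-1)_+}$ for every $t$, which is the first assertion.

For the payoffs, we compare $S_i$ with the deviation $T_i$:
\[
u_i^* \ge 1-L_i^S(T_i) \ge h_iT_i(D)\int_1^DG(t)\,dt = 2\omega_i^2\left(1-\e^{-(D-1)}+o(1)\right) \enspace .
\]
The numbers $u_i^*$ sum to $1$, and so do the numbers $2\omega_i^2$. Hence $\sum_i|u_i^*-2\omega_i^2| \le 2\e^{-(D-1)}+o(1)$, and we let $D\to\infty$.
\end{proof}

\section{Conclusion}
Several questions remain open.
\begin{itemize}
\item Is there a closed form for the equilibrium of a few players with different speeds? We have shown that it exists and is unique, but have computed it only for equal speeds and described it only for small players.
\item How fast do approximate equilibria approach $S^*$? Our proof of \cref{thm:main} uses compactness and gives no rate. It also does not decide whether the equilibrium finishing times are exactly unique for a given $N$.
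\item What is the unrestricted equilibrium when a miner may contest a rival block, or when blocks are ranked by their timestamps, as in \cite{Sat18}?
\item Which other quantum races have a unique equilibrium? \cref{lem:key} is general, and the main fact about search that we combined with it is that square roots of survival functions can be averaged.
\end{itemize}

\end{document}
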